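\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Fx}{\mathcal{F}_{\xi}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\title{A Short Proof of Component-wise Posterior Consistency\\ for Bayesian-TPNN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional ANOVA model is interpreted through its components, so it matters that each
component is estimated consistently.
\citet{park2026bayesian} recently gave such a guarantee for Bayesian-TPNN, a Bayesian neural
network built from tensor products of sigmoids.
Their argument needs a sieve, general theorems on posterior consistency, a quantitative
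approximation theorem and two applications of a uniform deviation inequality.
In this work, we give a short, self-contained proof that uses none of these.
We bound the posterior density pointwise by a fractional power of the likelihood ratio, which
reduces the theorem to one Chernoff bound for a fixed function and two elementary estimates on
the prior.
The same proof shows that the convergence is almost sure and exponentially fast.
\end{abstract}

\section{Introduction}

The functional ANOVA model writes a regression function as a sum of main effects and
interactions, called {\it components}.
Tensor Product Neural Networks (TPNN, \citealp{park2025tensor}) supply basis functions under
which the components are identifiable, and Bayesian-TPNN \citep{park2026bayesian} puts a prior
on the number of basis functions, their input variables and their weights.
The main theoretical result on Bayesian-TPNN, Theorem 3.2 of \citet{park2026bayesian}, says
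that the posterior of every component is consistent in the empirical $\ell_2$-norm.

The only proof of this theorem that we know of is the original one, which has two stages.
The first treats the whole regression function.
It builds a sieve, bounds its entropy and the prior mass outside it, imports the approximation
theorem of \citet{park2025tensor}, and appeals to \citet{ghosal1999}.
Arguments of this type for neural networks go back to \citet{lee2000}.
The second stage moves from the empirical norm to the population norm, separates the
components, and moves back.
Each move uses Theorem 19.3 of \citet{gyorfi2002}, and a lemma of \citet{ghosal2007} then
removes the sieve.

Two other approaches to posterior consistency are close to ours.
Fractional powers of the likelihood give short proofs for tempered posteriors
\citep{walker2001,bhattacharya2019}.
\citet{nguyen2026} use them for networks of random width, and note that the ordinary posterior
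needs further control.
For the ordinary posterior, \citet{walker2004} replaces entropy by the summability of square
roots of prior masses over a partition, and \citet{zhang2006} and \citet{xing2009} work with
general powers.
We take this idea from them.
We also use two devices found in \citet[Corollary 2 and Section 3.1]{xing2008}: H\"older's
inequality on each piece of a countable decomposition, and a power close to one when the
penalty on the dimension is weak.
These general results concern Hellinger or R\'enyi distances between distributions, so applying
them would leave the passage to the empirical norm of a component still to be done.

In this paper, we prove the theorem in a single stage.
{\it The main idea is to bound the posterior density pointwise, so that the data-dependent event
``this component is wrong in the empirical norm'' has to be studied for only one function at a
time.}
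Empirical and population norms are then never compared uniformly over a class.
Our contributions are the following.
\begin{itemize}
\item We prove the component-wise posterior consistency of Bayesian-TPNN without sieves, tests
or empirical process theory. The only outside results used are textbook ones, such as the
Weierstrass theorem and the strong law of large numbers.
\item At no extra cost, we obtain almost sure convergence at an exponential speed, for every
truncation level above the sup-norm of the true function.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
Let $[p]=\{1,\dots,p\}$ and $\sigma(z)=1/(1+e^{-z})$.
As in the theoretical analysis of \citet{park2026bayesian}, the input space is
$\mathcal{X}=[0,1]^p$ with $p$ fixed, the dispersion parameter equals one, and components are
centered under the uniform distribution.
We write $\norm{\cdot}_\infty$ for the sup-norm of a function or a vector, and
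$\norm{f}_{2,n}^2=n^{-1}\sum_{i=1}^n f(\bX_i)^2$.

\subsection{Probability model for the likelihood}
Let $q_u(y)=\exp(uy-A(u))$, $u\in\mathbb{R}$, be probability densities with respect to a fixed
base measure.
The data $(\bX^{(n)},Y^{(n)})$ are the first $n$ terms of a sequence of independent copies of
$(\bX,Y)$, where $\bX$ has density $p_{\bX}$ on $\mathcal{X}$ and $Y$ given $\bX$ has density
$q_{f_0(\bX)}$.
The likelihood ratio of a function $f$ is
\begin{equation}\label{eq:lr}
\Lambda_n(f)=\prod_{i=1}^n \frac{q_{f(\bX_i)}(Y_i)}{q_{f_0(\bX_i)}(Y_i)}.
\end{equation}
Recall that $A$ is smooth, and that $q_u$ has mean $A'(u)$ and variance $A''(u)$.

\subsection{Functional ANOVA model}
Let $E_j$ be the operator that integrates $x_j$ over $[0,1]$.
A functional ANOVA decomposition is a representation $f=\sum_{S\subseteq[p]}f_S$ in which $f_S$
depends only on $(x_j)_{j\in S}$ and satisfies the sum-to-zero condition $E_jf_S=0$ for all
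$j\in S$.
Since $E_jf_S=f_S$ for $j\notin S$, the components are given by
\begin{equation}\label{eq:anova}
f_S=\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j\,f .
\end{equation}
Each $E_j$ is a contraction in the sup-norm and in $L^2(d\bx)$.
Hence the linear map $f\mapsto f_S$ has norm at most $2^p$ in both.

\subsection{Tensor Product Neural Networks}
For $b\in[0,1]$ and $\lambda>0$, consider the probability density on $[0,1]$ defined by
\[
r_{b,\lambda}(x)=\frac{\sigma(\lambda(x-b))}{\int_0^1\sigma(\lambda(u-b))\,du}.
\]
A {\it node} consists of a set $S\subseteq[p]$ and a vector
$\theta=(\beta,(b_j,\lambda_j)_{j\in S})\in\mathbb{R}\times([0,1]\times(0,\infty))^{S}$, and it
computes
\[
g_{S,\theta}(\bx)=\beta\prod_{j\in S}\big(1-r_{b_j,\lambda_j}(x_j)\big).
\]
This is $\beta$ times the TPNN basis function with scales $\gamma_j=1/\lambda_j$.
Indeed, the factors in \citet{park2026bayesian} are $1-\sigma+c_j\sigma$ with
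$c_j=1-1/\!\int\!\sigma$, which equals $1-\sigma/\!\int\!\sigma$.
A {\it network} is a finite sum $f=\sum_{k=1}^K g_{S_k,\theta_k}$.
Every factor has integral zero, so the component $f_S$ is the sum of the nodes with $S_k=S$.

\section{Bayesian Tensor Product Neural Networks}

\subsection{Prior}\label{sec:prior}

\paragraph{Prior for $K$:}
For a constant $C_0>0$, the prior is $\pi(K=k)\propto n^{-C_0k}$, $k=0,\dots,K_{\max}$.
For $n\ge2$ and these $k$, summing the geometric series gives
\begin{equation}\label{eq:K}
(1-2^{-C_0})\,n^{-C_0k}\le\pi(K=k)\le n^{-C_0k}.
\end{equation}

\paragraph{Prior for the nodes given $K$:}
The nodes are independent, with a common law $\nu$ that does not depend on $n$.
Under $\nu$, every nonempty $S$ has positive probability.
Given $S$, the variables $\beta\sim N(0,\sigma_\beta^2)$, $b_j\sim\mathrm{Uniform}(0,1)$ and
$1/\lambda_j\sim\mathrm{Gamma}(a_\gamma,b_\gamma)$ are independent.
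We use only two properties of these conditional laws: they have full support, and
\begin{equation}\label{eq:moment}
\int\norm{\theta}_\infty^{\kappa}\,d\nu<\infty\quad\text{for some }\kappa>0 .
\end{equation}
Any $\kappa\in(0,a_\gamma)$ will do, since the gamma density is of order $\gamma^{a_\gamma-1}$
near zero.

\paragraph{The intercept:}
We assume that $\nu(S=\emptyset)>0$ or that $f_{0,\emptyset}=0$.
This is implicit in \citet{park2026bayesian}, whose displayed prior omits $S=\emptyset$ while
their proof uses positive mass for every $S\subseteq[p]$.
It costs no generality.
If both alternatives fail, then $f_\emptyset=0\ne f_{0,\emptyset}$ with prior probability one,
and consistency is impossible.

\subsection{Posterior consistency}

Let $\Fx$ be the set of continuous functions on $\mathcal{X}$ with $\norm{f}_\infty\le\xi$.
The truncated prior $\pi_\xi(df)\propto\I(f\in\Fx)\,\pi(df)$ has the posterior
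\[
\pi_\xi(df\mid\bX^{(n)},Y^{(n)})=\frac{\Lambda_n(f)}{Z_n}\,\I(f\in\Fx)\,\pi(df),
\qquad Z_n=\int_{\Fx}\Lambda_n\,d\pi .
\]
The regularity conditions (S.1)--(S.4) of \citet{park2026bayesian} are listed in Section
\ref{app:conditions} of Appendix.

\begin{theorem}[Posterior Consistency of Bayesian-TPNN]\label{thm:main}
Assume (S.1)--(S.4), and fix any $\xi>\norm{f_0}_\infty$.
For every $\varepsilon>0$ there is $c>0$ such that, almost surely, for all sufficiently large
$n$ and all $S\subseteq[p]$,
\[
\pi_\xi\Big(f:\norm{f_S-f_{0,S}}_{2,n}>\varepsilon\;\Big|\;\bX^{(n)},Y^{(n)}\Big)\le e^{-cn}.
\]
\end{theorem}

Theorem 3.2 of \citet{park2026bayesian} asserts that, for some $\xi$, the left side tends to
zero in probability for all $\varepsilon$ and $S$.
It is therefore contained in Theorem \ref{thm:main}, which is proved in Section \ref{app:proof}
of Appendix.
Table \ref{tab:compare} compares the two proofs.

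\begin{table}[h]
\centering\small
\caption{\textbf{Ingredients of the two proofs.}}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & \citet{park2026bayesian} & This paper\\
\midrule
Size of the model & sieve, entropy and three tail bounds & one grid for a single node (\ref{app:c1})\\
Prior mass near $f_0$ & approximation rate, explicit prior boxes & density and continuity (\ref{app:c2})\\
Components & uniform deviation inequality, twice & Chernoff bound for one $f$ (\ref{app:c3})\\
Posterior & two general results, cited & one pointwise inequality (\ref{app:end})\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The original proof works with scales $\gamma_j\ge1/n$ and treats the centering constants $c_j$
as uniformly bounded.
However, the gamma prior gives $\{\gamma_j<1/n\}$ a mass that is only polynomially small, and
$c_j\to-\infty$ when $b_j=1$ and $\gamma_j\to0$.
Our proof covers all $\gamma_j>0$ and needs no uniform bound on $c_j$.
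\end{remark}

\section{Conclusion}

We proved that each component of Bayesian-TPNN has a consistent posterior by reducing the
problem to a calculation for one fixed function.
The proof needs only the continuity of $f_0$, and it applies to any node prior with full
support and a finite moment of some positive order, including Cauchy output weights.
Like the original theorem, ours concerns the truncated prior and basis functions centered under
the uniform distribution.
It would be useful to extend it to the empirical centering used in computation.

\appendix
\begin{center}{\LARGE\textsc{Appendix}}\end{center}

\section{Regularity conditions and notation for the proof}\label{app:conditions}

\subsection{Regularity conditions}
\begin{enumerate}[label=(S.\arabic*)]
\item $0<\inf_{\mathcal{X}}p_{\bX}\le\sup_{\mathcal{X}}p_{\bX}<\infty$.
\item Every component $f_{0,S}$ of $f_0$ is Lipschitz, with $\norm{f_{0,S}}_\infty\le F$.
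\item $1/C_A\le A''\le C_A$ on $[-F,F]$, for some $C_A>0$.
\item $K_{\max}$ grows at most linearly, that is, $K_{\max}\to\infty$ and $K_{\max}=O(n)$.
\end{enumerate}
By (S.2), the choice $\xi=2^pF+1$ is allowed in Theorem \ref{thm:main} for every such $f_0$.

\subsection{Additional notation}
The laws $q_u$ have the same null sets, and by (S.3) they are not point masses.
Thus $A''>0$ everywhere, and
\[
m:=\min_{[-\xi,\xi]}A''>0,\qquad M:=\max_{[-\xi,\xi]}|A'|<\infty .
\]
Also $\E|Y|<\infty$, because the conditional mean and variance of $Y$ are bounded.

Let $d=2p+1$, the largest possible dimension of $\theta$.
With $\kappa$ as in (\ref{eq:moment}), fix $t\in(0,1)$ so small that
\begin{equation}\label{eq:t}
d(p+3)\,t<(1-t)\min\{\kappa,C_0\}.
\end{equation}
Put $\delta_0=\min\{1,\xi-\norm{f_0}_\infty\}$.
For $f\in\Fx$, denote the prior mass near $f$ by
\[
\rho_\delta(f)=\pi\big(g\in\Fx:\norm{g-f}_\infty\le\delta\big).
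\]

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Proof outline}
We verify three conditions.
The first two concern only the prior: for each $\delta\in(0,\delta_0]$ there is $D>0$ such
that, for all large $n$,
\begin{align}
\int_{\Fx}\rho_\delta(f)^{-t}\,\pi(df)&\le2, \label{eq:c1}\\
\rho_\delta(f_0)&\ge n^{-D}. \label{eq:c2}
\end{align}
The third concerns one function at a time: there is $s>0$ such that, for all $f\in\Fx$,
$S\subseteq[p]$, $\varepsilon>0$ and $n\ge1$,
\begin{equation}\label{eq:c3}
\E\Big[\Lambda_n(f)^{1-t}\,\I\big(\norm{f_S-f_{0,S}}_{2,n}>\varepsilon\big)\Big]
\le e^{-sn\varepsilon^2}.
\end{equation}
Section \ref{app:end} derives the theorem from these conditions.

\subsection{Verifying Condition (\ref{eq:c1})}\label{app:c1}
Here $C$ denotes constants that depend only on $p$, $\nu$, $\kappa$ and $t$.

\paragraph{Lipschitz bound for a node.}
Write $r=r_{b,\lambda}$.
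Since $0<(\log\sigma)'<1$, we have $0\le\partial_xr\le\lambda r$, and integrating gives
$r(1)-r(0)\le\lambda$.
As $r$ is increasing with integral one, $|1-r|\le\lambda$.
The logarithmic derivatives of the numerator of $r$ in $b$ and in $\lambda$ are at most
$\lambda$ and $1$ in absolute value.
The same then holds for its integral, the denominator, so
$|\partial_br|\le2\lambda r$ and $|\partial_\lambda r|\le2r$.

Let $R\ge1$.
On the convex set of parameters with $\norm{\theta}_\infty\le R$, each factor $1-r$ is thus
bounded by $R$, and its derivatives in $b$ and $\lambda$ by $4R^2$.
Every partial derivative of $g_{S,\theta}(\bx)$ in $\theta$ is then bounded by $4R^{p+2}$, so on
this set
\begin{equation}\label{eq:lip}
\norm{g_{S,\theta}-g_{S,\theta'}}_\infty\le4dR^{p+2}\norm{\theta-\theta'}_\infty .
\end{equation}

\paragraph{Partition for a node.}
Let $\tau\in(0,1]$.
Split the nodes into the shells $H_0=\{\norm{\theta}_\infty\le1\}$ and
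$H_l=\{2^{l-1}<\norm{\theta}_\infty\le2^l\}$, $l\ge1$.
By (\ref{eq:moment}) and Markov's inequality, $\nu(H_l)\le C2^{-\kappa l}$.
Cut $H_l$ according to the value of $S$ and a grid in $\theta$ of mesh
$\tau/(4d\,2^{l(p+2)})$.
This gives $N_l\le C(2^{l(p+3)}/\tau)^d$ cells, and by (\ref{eq:lip}) two nodes in the same cell
differ by at most $\tau$ in the sup-norm.
Summing over all cells $Q$, with H\"older's inequality in each shell, we get
\begin{equation}\label{eq:node}
\sum_Q\nu(Q)^{1-t}\le\sum_{l\ge0}N_l^{\,t}\,\nu(H_l)^{1-t}
\le C\tau^{-dt}\sum_{l\ge0}2^{\,l\{d(p+3)t-\kappa(1-t)\}}\le C\tau^{-dt},
\end{equation}
where the series converges by (\ref{eq:t}).

\paragraph{Partition for a network.}
Let $\{K=0\}$ be one cell.
For $k\ge1$, partition $\{K=k\}$ into the $k$-fold products of the above cells, with
$\tau=\delta/k$.
Networks in the same cell $P$ differ by at most $\delta$, so
$\rho_\delta(f)\ge\pi(P\cap\Fx)$ for $f\in P\cap\Fx$.
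By independence of the nodes, (\ref{eq:K}) and (\ref{eq:node}),
\[
\int_{\Fx}\rho_\delta^{-t}\,d\pi\le\sum_P\pi(P)^{1-t}
\le\sum_{k=0}^{K_{\max}}\Big(C\,n^{-C_0(1-t)}(K_{\max}/\delta)^{dt}\Big)^{k}.
\]
The ratio of this geometric series tends to zero by (S.4) and (\ref{eq:t}).
Hence the sum is at most $2$ for large $n$. \qed

\subsection{Verifying Condition (\ref{eq:c2})}\label{app:c2}

\paragraph{Approximation of $f_0$.}
Let $\mathcal{V}$ be the linear span of $1$ and the functions $1-r_{b,\lambda}$ on $[0,1]$.
It contains $\sigma(\lambda(\cdot-b))$ for all $b\in[0,1]$ and $\lambda>0$.
Approximation by sigmoids is classical \citep{cybenko1989}, and the following direct argument
suffices here.
For a polynomial $v$, the inequality $|\sigma(z)-\I(z>0)|\le e^{-|z|}$ gives
\[
\sup_{x\in[0,1]}\Big|v(x)-v(0)-\int_0^1v'(b)\,\sigma(\lambda(x-b))\,db\Big|
\le\frac{2\norm{v'}_\infty}{\lambda}.
\]
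The Riemann sums of the integral lie in $\mathcal{V}$ and converge uniformly in $x$.
Letting $\lambda\to\infty$, we see that $v$ lies in the uniform closure of $\mathcal{V}$.

Consequently, sums of products $v_1(x_1)\cdots v_p(x_p)$ with $v_j\in\mathcal{V}$ approximate
every polynomial on $\mathcal{X}$, and so $f_0$ by the Weierstrass theorem.
Expanding the products, we obtain a constant $\beta_0$ and a network $g$, all of whose sets
$S_k$ are nonempty, with $\norm{f_0-\beta_0-g}_\infty\le\delta/4$.
If $\nu(S=\emptyset)>0$, we regard $\beta_0$ as one more node.
Otherwise $\int f_0\,d\bx=0=\int g\,d\bx$, so $|\beta_0|\le\delta/4$ and we drop it.
In both cases we have a network $f^*$, independent of $n$, with $k\ge1$ nodes in the support of
$\nu$ and $\norm{f^*-f_0}_\infty\le\delta/2$.

\paragraph{Lower bound of the prior mass.}
By (\ref{eq:lip}), a draw from $\nu$ has positive probability of lying within $\delta/(2k)$ of
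any given node of $f^*$.
So, given $K=k$, the event $\norm{f-f_0}_\infty\le\delta$ has a positive probability that does
not depend on $n$.
On this event $f\in\Fx$, since $\delta\le\delta_0$.
For large $n$ we have $k\le K_{\max}$, and (\ref{eq:K}) gives (\ref{eq:c2}) with $D=C_0k+1$.
\qed

\subsection{Verifying Condition (\ref{eq:c3})}\label{app:c3}
Let $h=f-f_0$, so that $h_S=f_S-f_{0,S}$ and $\norm{h}_\infty\le2\xi$.
Define
\[
a=\min\Big\{\frac{mt(1-t)}{2},\frac1{4\xi^2}\Big\},\qquad
B=4^p\,\frac{\sup p_{\bX}}{\inf p_{\bX}},\qquad s=\frac{a}{4B}.
\]
For $u,u_0\in[-\xi,\xi]$, the bound $A''\ge m$ yields
\[
\int q_u^{1-t}q_{u_0}^{t}
=\exp\Big(A\big((1-t)u+tu_0\big)-(1-t)A(u)-tA(u_0)\Big)\le e^{-a(u-u_0)^2}.
\]
Hence $\E[\Lambda_n(f)^{1-t}\mid\bX^{(n)}]\le\exp(-an\norm{h}_{2,n}^2)$.
The indicator in (\ref{eq:c3}) depends only on $\bX^{(n)}$ and is at most
$\exp(sn\norm{h_S}_{2,n}^2-sn\varepsilon^2)$.
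By independence, the left side of (\ref{eq:c3}) is therefore at most
\[
e^{-sn\varepsilon^2}\big(\E\,e^{U-V}\big)^n,
\qquad\text{where}\quad U=s\,h_S(\bX)^2,\quad V=a\,h(\bX)^2 .
\]
By the two norm bounds after (\ref{eq:anova}), we have $U,V\in[0,1]$ and
$\E\,h_S(\bX)^2\le B\,\E\,h(\bX)^2$.
The latter says that $\E U\le\E V/4$.
Thus
\[
\E\,e^{U-V}\le\E\big[(1+2U)(1-V/2)\big]\le1+2\,\E U-\tfrac12\,\E V\le1,
\]
which proves (\ref{eq:c3}). \qed

\subsection{Completing the proof}\label{app:end}
Fix $\varepsilon>0$ and $S\subseteq[p]$.
Set $c=s\varepsilon^2/4$, $w=\E|Y|+M+1$ and $\delta=\min\{\delta_0,c/w\}$.

\paragraph{Upper bound of the posterior density.}
By (\ref{eq:lr}), $\log\Lambda_n$ is Lipschitz on $\Fx$ in the sup-norm, with constant
$W_n=\sum_{i=1}^n(|Y_i|+M)$.
Restricting the integral $Z_n$ to the $\delta$-ball around $f$ gives
\[
Z_n\ge e^{-\delta W_n}\Lambda_n(f)\,\rho_\delta(f)\qquad\text{for every }f\in\Fx .
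\]
Write $Z_n=Z_n^{t}Z_n^{1-t}$.
Apply this inequality at $f$ in the first factor, and at $f_0$, where $\Lambda_n(f_0)=1$, in the
second.
With (\ref{eq:c2}), we obtain for large $n$
\[
\frac{\Lambda_n(f)}{Z_n}\le n^{D}e^{\delta W_n}\,\Lambda_n(f)^{1-t}\rho_\delta(f)^{-t},
\]
where $\rho_\delta(f)>0$ for $\pi$-almost every $f\in\Fx$ by (\ref{eq:c1}).
Integrating over $f$ gives
\begin{equation}\label{eq:post}
\pi_\xi\Big(f:\norm{f_S-f_{0,S}}_{2,n}>\varepsilon\;\Big|\;\bX^{(n)},Y^{(n)}\Big)
\le n^De^{\delta W_n}\,T_n,
\end{equation}
where
\[
T_n=\int_{\Fx}\Lambda_n(f)^{1-t}\,\I\big(\norm{f_S-f_{0,S}}_{2,n}>\varepsilon\big)\,
\rho_\delta(f)^{-t}\,\pi(df).
\]

\paragraph{Upper bound of (\ref{eq:post}).}
Neither $\pi$ nor $\rho_\delta$ depends on the data.
Tonelli's theorem, (\ref{eq:c3}) and (\ref{eq:c1}) therefore give $\E T_n\le2e^{-4cn}$ for large
$n$.
By Markov's inequality and the Borel--Cantelli lemma, almost surely $T_n\le e^{-3cn}$ for all
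large $n$.
By the strong law of large numbers, almost surely $\delta W_n\le\delta wn\le cn$ for all large
$n$.
So the right side of (\ref{eq:post}) is eventually at most $n^De^{-2cn}\le e^{-cn}$.
Since there are finitely many sets $S$, Theorem \ref{thm:main} follows. \qed

\end{document}
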